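\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{{\bm{x}}}
\newcommand{\yb}{{\bm{y}}}
\newcommand{\zb}{{\bm{z}}}
\newcommand{\ub}{{\bm{u}}}
\newcommand{\vb}{{\bm{v}}}
\newcommand{\sbm}{{\bm{s}}}
\newcommand{\Den}{\mathsf{D}_\sigma}
\newcommand{\Tr}{{\mathsf{T}}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Convergence for Plug-and-Play Priors\\with MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play priors (PnP) regularize an inverse problem by calling a denoiser
inside an iterative solver. Xu, Sun, Liu, Wohlberg, and Kamilov proved that,
with a \emph{minimum mean squared error (MMSE)} denoiser, the PnP form of the
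iterative shrinkage/thresholding algorithm (ISTA) decreases an explicit cost
and drives its gradient to zero. This letter gives a shorter, self-contained
proof of their theorem. Each iteration has a concave lower bound on the cost
that is exact at the new iterate and largest at the old one. The bound is one
application of Jensen's inequality, and the theorem then follows from a chain
of three inequalities. The proof uses no proximal operator, no convex
conjugate, and no form of Tweedie's formula. It covers the whole step-size
range $0<\gamma\le 1/L$, including the endpoint that several later analyses
exclude.
\end{abstract}


\section{Introduction}

Many tasks in signal processing ask for a signal $\xb\in\R^n$ given noisy
linear data $\yb=\mathbf{H}\xb+\bm{e}$. A common approach is to minimize a cost
\begin{equation}
\label{Eq:Cost}
f(\xb)=g(\xb)+h(\xb)\;,
\end{equation}
in which $g$ measures the fit to the data and $h$ encodes prior knowledge. ISTA
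does this by alternating a gradient step on $g$ with the proximal operator of
$h$. The PnP approach~\cite{Venkatakrishnan2013} puts a denoiser $\Den$ in
place of that operator, which gives PnP-ISTA~\cite{Kamilov2017}
\begin{subequations}
\label{Eq:PnP}
\begin{align}
\zb^t&=\xb^{t-1}-\gamma\nabla g(\xb^{t-1})\label{Eq:GradStep}\\
\xb^t&=\Den(\zb^t)\;,\label{Eq:DenStep}
\end{align}
\end{subequations}
with step-size $\gamma>0$. We are concerned with the MMSE denoiser for a signal
drawn from a prior $p_\xb$ and observed in independent
$\mathcal{N}(\bm{0},\sigma^2\mathbf{I})$ noise, where $\sigma>0$. If
$\phi_\sigma$ denotes the density of the noise, then the denoiser and the
density of the observation are
\begin{equation}
\label{Eq:MMSE}
\Den(\zb)=\frac{1}{p_\zb(\zb)}\int_{\R^n}\sbm\,\phi_\sigma(\zb-\sbm)\,
p_\xb(\mathsf{d}\sbm)
\quad\text{and}\quad
p_\zb(\zb)=\int_{\R^n}\phi_\sigma(\zb-\sbm)\,p_\xb(\mathsf{d}\sbm)\;.
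\end{equation}

Gribonval~\cite{Gribonval2011} showed that $\Den$ is the proximal operator of a
possibly nonconvex regularizer. Xu \emph{et al.}~\cite{Xu2020} combined this
fact with majorization-minimization to prove that $f(\xb^t)$ decreases and
$\nabla f(\xb^t)\to\bm{0}$ whenever $\nabla g$ is $L$-Lipschitz and
$\gamma\le1/L$. Later work has added learned proximal
denoisers~\cite{Hurault2022}, rates~\cite{Pritchard2025}, mismatched
priors~\cite{XuLiTang2026}, and varying noise levels~\cite{Hurault2026}. These
four analyses also rest on a proximal representation, and they require
$\gamma<1/L$. In this letter, we prove the theorem of~\cite{Xu2020} without
that representation. Instead of showing that $\xb^t$ minimizes an upper bound
on $f$, we observe that $\xb^{t-1}$ maximizes a lower bound on $f$, and that
this lower bound can be read off from the definition of the regularizer. The
contribution is the proof. The theorem is due to~\cite{Xu2020}, and the origins
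of the ingredients are given below.


\section{Theoretical Analysis}
\label{Sec:Theory}

We keep the three hypotheses of~\cite{Xu2020} and add none.

\begin{assumption}
\label{As:Prior}
The prior $p_\xb$ is non-degenerate, in the sense that no affine hyperplane of
$\R^n$ has probability one.
\end{assumption}
\noindent
The prior may have atoms and need not have any moments. To state the
regularizer of~\cite{Gribonval2011,Xu2020}, put $h_\sigma\coloneqq-\log p_\zb$,
$\Xcal\coloneqq\Den(\R^n)$, and
\begin{equation}
\label{Eq:Quadratic}
q(\xb,\zb)\coloneqq-\frac{1}{2\gamma}\|\xb-\zb\|^2
+\frac{\sigma^2}{\gamma}h_\sigma(\zb)\;,\qquad\xb,\zb\in\R^n\;.
\end{equation}
The regularizer is then
\begin{equation}
\label{Eq:Regularizer}
h(\xb)\coloneqq
\begin{cases}
q(\xb,\Den^{-1}(\xb))&\text{if }\xb\in\Xcal\\
+\infty&\text{otherwise}\;.
\end{cases}
\end{equation}
We prove in Appendix~\ref{Sec:Denoiser} that $\Den$ is injective, that $\Xcal$
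is open, and that $h$ is smooth on $\Xcal$.

\begin{assumption}
\label{As:Smooth}
The gradient $\nabla g$ exists on $\R^n$ and is $L$-Lipschitz for some $L>0$.
\end{assumption}
\noindent
We do not require $g$ to be convex. Integrating
$(\nabla g(\xb+\tau\vb)-\nabla g(\xb))^\Tr\vb$ over $0\le\tau\le1$ gives the
only estimate on $g$ that we use,
\begin{equation}
\label{Eq:Taylor}
|g(\xb+\vb)-g(\xb)-\nabla g(\xb)^\Tr\vb|\le\frac{L}{2}\|\vb\|^2\;,
\qquad\xb,\vb\in\R^n\;.
\end{equation}

\begin{assumption}
\label{As:Bounded}
The cost $f=g+h$, with $h$ as in~\eqref{Eq:Regularizer}, satisfies
$f^\ast\coloneqq\inf f>-\infty$.
\end{assumption}
\noindent
This enters only in the last line of the proof. The result is Theorem~1
of~\cite{Xu2020}, which we state together with the inequality that yields it.

\begin{theorem}
\label{Thm:Main}
Let Assumptions~\ref{As:Prior}--\ref{As:Bounded} hold and let
$0<\gamma\le1/L$. For any $\xb^0\in\R^n$, the iterates~\eqref{Eq:PnP} with the
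denoiser~\eqref{Eq:MMSE} satisfy
\begin{equation}
\label{Eq:Descent}
f(\xb^{t-1})\ge f(\xb^t)+\frac{\gamma}{4}\|\nabla f(\xb^t)\|^2\;,
\qquad t\ge1\;.
\end{equation}
Consequently, $\{f(\xb^t)\}_{t\ge0}$ is nonincreasing and
$\|\nabla f(\xb^t)\|\to0$.
\end{theorem}
\noindent
The value $f(\xb^0)$ may be $+\infty$, but all later iterates lie in $\Xcal$.
The proof is in Appendix~\ref{Sec:Convergence}. Its idea is to freeze the
argument $\Den^{-1}(\xb)$ in~\eqref{Eq:Regularizer} at $\zb^t$. This turns $f$
into the concave function $m=g+q(\cdot,\zb^t)$, which lies below $f$ by
Jensen's inequality. The two steps of the algorithm are then two statements
about $m$. The denoising step~\eqref{Eq:DenStep} says that $m$ touches $f$ at
$\xb^t$, and the gradient step~\eqref{Eq:GradStep} says that $m$ peaks at
$\xb^{t-1}$. The peak is at least as high as the point reached from $\xb^t$ by
one step of gradient ascent on $m$, and this gives~\eqref{Eq:Descent}.

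We now compare this with the other routes to the theorem. The proof
in~\cite{Xu2020} imports two lemmas from~\cite{Gribonval2011}. It then obtains
the proximal identity by differentiating a reparametrized proximal objective,
using Tweedie's formula and the Hessian of $h_\sigma$, and restricting it to
lines. A majorant gives monotonicity, and a second argument on the gap between
the majorant and $f$ gives stationarity. Here the proximal identity, the
majorant, and the gap function are all absent, and both conclusions come from
the same line. The route in~\cite{Pritchard2025,XuLiTang2026} starts from the
proximal identity, bounds the decrease of $f$ from below by a multiple of
$\|\xb^t-\xb^{t-1}\|^2$, and then bounds the gradient by the displacement. The
multiple vanishes at $\gamma=1/L$, and Section~\ref{Sec:Example} shows that no
positive multiple depending only on $L$ is valid there.

The closest argument that reaches $\gamma=1/L$ can be assembled from two other
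sources, although we have not seen it written out. It is known that
$\gamma h+\frac12\|\cdot\|^2$ agrees on $\Xcal$ with the conjugate of a convex
potential of $\Den$ (see~\cite{GribonvalNikolova2020}
and~\cite[eq.~(7)]{Hurault2026}). This makes~\eqref{Eq:PnP} an instance of the
difference-of-convex algorithm. The one-step estimate for that
algorithm~\cite{Abbaszadehpeivasti2024,Rotaru2024} then
gives~\eqref{Eq:Descent}, so we do not claim the inequality as new. That route
needs Tweedie's formula, convexity of the potential, the conjugate and its
subgradients, and the interpolation inequality for smooth convex functions.
(The simplified analysis in~\cite{Gratton2026} avoids the last of these by
assuming strong convexity.) Our proof exploits the same underlying convexity,
but it reaches~\eqref{Eq:Descent} from Jensen's inequality
and~\eqref{Eq:Taylor} directly. Its only other tool is the inverse function
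theorem, which shows that the gradient in the statement exists.


\section{Closed-Form Evaluation}
\label{Sec:Example}

We examine the endpoint $\gamma=1/L$ on a scalar problem where everything is
explicit. The proof does not depend on this section. Let $p_\xb$ be uniform on
$\{-1,1\}$. Then $p_\zb(z)$ is proportional to
$\phi_\sigma(z)\cosh(z/\sigma^2)$, the denoiser is
$\Den(z)=\tanh(z/\sigma^2)$, and on $\Xcal=(-1,1)$
\[
\gamma h(x)=\sigma^2I(x)-\frac{x^2}{2}+\text{const}
\quad\text{with}\quad
I(x)\coloneqq\int_0^x\artanh(s)\,\mathsf{d}s\ge0\;.
\]
All three assumptions hold with $L=1$ in each of the following cases.

First, take $g(x)=x^2/2$, $\gamma=1$, and $x^0=1/2$, so that $x^1=0$. The
iterate moves by $1/2$, while the cost falls by $\sigma^2I(1/2)$, which tends
to zero with $\sigma$. At the endpoint, the decrease therefore does not control
the displacement uniformly over denoisers.

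Second, keep $\gamma=1$ and $x^0=1/2$, and take
$g(x)=x^2/2-\max(1/2-x,0)^2$, for which $g'(x)=\max(x,1-x)$. Again $x^1=0$, but
now $f'(x^1)=1$ and $f(x^0)-f(x^1)=1/4+\sigma^2I(1/2)$. Letting $\sigma\to0$
shows that the factor $1/4$ in~\eqref{Eq:Descent} cannot be increased.

Third, take $g(x)=x^2/2$, any $\gamma>1$, and $\sigma^2<\gamma-1$. The map
$x\mapsto\tanh((\gamma-1)x/\sigma^2)$ has slope greater than one at the origin,
so it has a fixed point $a\in(0,1)$. Starting from $x^0=a$ gives $x^t=(-1)^ta$
and $|f'(x^t)|=2a(\gamma-1)/\gamma$ for every $t$. Hence the range of
step-sizes in Theorem~\ref{Thm:Main} cannot be enlarged.


\section{Conclusion}

The convergence theorem for PnP-ISTA with MMSE denoisers can be proved without
interpreting the denoiser as a proximal operator. First, Jensen's inequality
gives both the injectivity of the denoiser and a family of quadratics that
touch the regularizer from below. Second, adding $g$ to one of these quadratics
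gives a concave function that links two consecutive iterates, and this yields
descent and stationarity together. The argument allows nonconvex data terms and
expansive denoisers, and it needs no separate treatment of the largest
admissible step-size.


\appendix
\section{Appendix}

\subsection{MMSE Denoising as Quadratic Minorization}
\label{Sec:Denoiser}

Injectivity and smoothness were established by Gribonval~\cite{Gribonval2011},
and the bound~\eqref{Eq:Minorant} is a form of the upper Moreau envelope
formula that Pritchard and Parhi derive from the proximal
identity~\cite[Theorem~III.2]{Pritchard2025}. We prove these facts directly,
using the Jensen step familiar from the EM algorithm~\cite{Dempster1977}.

Fix $\ub\in\R^n$ and let $\E_\ub$ denote expectation over $\sbm$ under the
posterior $\phi_\sigma(\ub-\sbm)\,p_\xb(\mathsf{d}\sbm)/p_\zb(\ub)$, whose mean
is $\xb\coloneqq\Den(\ub)$. The posterior has the same null sets as the prior.
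By Assumption~\ref{As:Prior}, no nonconstant affine function of $\sbm$ is
almost surely constant under it. For $\zb\ne\ub$, the function
\[
\ell(\sbm)\coloneqq\log\frac{\phi_\sigma(\zb-\sbm)}{\phi_\sigma(\ub-\sbm)}
=\frac{\|\sbm-\ub\|^2-\|\sbm-\zb\|^2}{2\sigma^2}
\]
is affine and nonconstant, so Jensen's inequality is strict in
\[
h_\sigma(\ub)-h_\sigma(\zb)=\log\E_\ub\big[e^{\ell(\sbm)}\big]
>\E_\ub[\ell(\sbm)]=\ell(\xb)\;.
\]
After multiplication by $\sigma^2/\gamma$, this reads $q(\xb,\ub)>q(\xb,\zb)$.
Thus $\ub$ is determined by $\xb$ as the unique maximizer of $q(\xb,\cdot)$. It
follows that $\Den$ is injective and, since $h=+\infty$ off $\Xcal$, that
\begin{equation}
\label{Eq:Minorant}
h(\xb)\ge q(\xb,\zb)\quad\text{for all }\xb,\zb\in\R^n\;,
\quad\text{with equality when }\xb=\Den(\zb)\;.
\end{equation}

It remains to check smoothness. Every $\ub$-derivative of
$\phi_\sigma(\ub-\sbm)$ and of $\sbm\,\phi_\sigma(\ub-\sbm)$ is bounded in
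$\sbm$, locally uniformly in $\ub$, so we may differentiate~\eqref{Eq:MMSE}
under the integrals. Hence $h_\sigma$ and $\Den$ are smooth, and the Jacobian
of $\Den$ at $\ub$ is
$\sigma^{-2}(\E_\ub[\sbm\sbm^\Tr]-\E_\ub[\sbm]\E_\ub[\sbm]^\Tr)$. This matrix
is positive definite, because $\vb^\Tr\sbm$ has positive variance for every
$\vb\ne\bm{0}$. By the inverse function theorem, $\Xcal$ is open and
$\Den^{-1}$ is smooth on it, and therefore so is $h$.

\subsection{Convergence Analysis}
\label{Sec:Convergence}

Bounding a gradient by taking a trial step along it is a classical
device~\cite[proof of Theorem~2.1.5]{Nesterov2004}, which
\cite{Mairal2015,Xu2020} apply to the gap between a majorant and the cost. We
apply it to a minorant of the cost itself. Fix $t\ge1$ and set
\[
m(\xb)\coloneqq g(\xb)+q(\xb,\zb^t)
=g(\xb)-\frac{1}{2\gamma}\|\xb-\zb^t\|^2+\text{const}\;.
\]
From~\eqref{Eq:Taylor} and $L\le1/\gamma$, we have
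\begin{equation}
\label{Eq:TwoSided}
-\frac{1}{\gamma}\|\vb\|^2\le m(\xb+\vb)-m(\xb)-\nabla m(\xb)^\Tr\vb\le0\;,
\qquad\xb,\vb\in\R^n\;.
\end{equation}
By~\eqref{Eq:GradStep}, $\nabla m(\xb^{t-1})=\bm{0}$, so the upper bound
in~\eqref{Eq:TwoSided} shows that $\xb^{t-1}$ maximizes $m$ over $\R^n$.
By~\eqref{Eq:DenStep} and~\eqref{Eq:Minorant}, $f-m$ is nonnegative and
vanishes at the point $\xb^t$ of the open set $\Xcal$, so $m(\xb^t)=f(\xb^t)$
and $\nabla m(\xb^t)=\nabla f(\xb^t)$. Taking
$\vb=\frac{\gamma}{2}\nabla f(\xb^t)$ and using the lower bound
in~\eqref{Eq:TwoSided} for the last step, we obtain
\[
f(\xb^{t-1})\;\ge\;m(\xb^{t-1})\;\ge\;m(\xb^t+\vb)
\;\ge\;f(\xb^t)+\frac{\gamma}{4}\|\nabla f(\xb^t)\|^2\;,
\]
which is~\eqref{Eq:Descent}. Summing over $t\ge2$ gives
$\sum_{t\ge2}\|\nabla f(\xb^t)\|^2\le(4/\gamma)(f(\xb^1)-f^\ast)<\infty$, and
hence $\|\nabla f(\xb^t)\|\to0$.\qed


\end{document}
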